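\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Targeting the Sampling Variance Gives\\ Doubly Robust Inference Without Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Substitution and targeted estimators of the sampling variance were proposed to repair the coverage of doubly robust Wald intervals under near-positivity violations. We prove that targeting the variance allows the positivity assumption to be dropped. The propensity score is truncated until a score equation for the variance is approximately satisfied. The resulting weights enter both the point estimate and a standard error that is never smaller than the substitution estimate. We give a finite-sample coverage bound for every data-generating distribution, every pair of nuisance fits and any number of treatment times, with a constant that depends only on the confidence level. Its main requirement is the usual product rate, with the propensity error measured in Hellinger distance and the outcome error in supremum norm. The estimator is asymptotically efficient whenever the true weights have a finite second moment. Under arbitrary overlap, the interval is within a constant factor of the shortest one available to an oracle who knows the propensity score. For a point treatment, these two properties require no knowledge of the propensity error. For longitudinal treatments, a tuning parameter must dominate that error, and we show that no interval can have the oracle property without such a restriction.
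\end{abstract}

\section{Introduction}

Inference with doubly robust estimators and machine learning usually rests on two assumptions \cite{br,dml,tl}. The product of the two nuisance errors must be $o_P(n^{-1/2})$, and the probability of the treatment of interest must be bounded away from zero. The second assumption often fails in practice \cite{petersen}. It is especially fragile in longitudinal studies, where that probability is a product over time.

One response is to improve the variance estimator. Tran et al.\ \cite{tran} observed that a substitution estimator of the variance accounts for rare treatment histories that are missing from the sample. Ji, van der Laan and Hubbard \cite{ji} derived the efficient influence function (EIF) of the variance for the log causal risk ratio (CRR) and built a one-step targeted maximum likelihood estimator (TMLE) of it. They also suggested targeting the effect and its variance together. Xu et al.\ \cite{xu} studied how variance estimation interacts with truncation. In these papers the evidence for improved coverage comes from simulation. It leaves open whether such methods remain valid as positivity deteriorates.

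Existing theory for weak overlap imposes other structure. The efficiency bound can be infinite \cite{kt}, and weighting estimators can have non-normal limits \cite{mw}. Valid or efficient inference is possible when the outcome regression, or its error, lies in a specified function class \cite{ak,hw}. Mehrabi and Wager \cite{mehrabi} analyze truncated doubly robust estimators in Markov decision processes under a tail condition. The closest result for black-box learners is due to Dorn \cite{dorn}, who proves validity of thresholded doubly robust $t$-statistics for a point treatment. He assumes a polynomial upper bound on the propensity tail, and a matching lower bound for his explicit rate conditions.

In this paper, we make no assumption on the propensity score and allow any number $T$ of treatment times. We obtain four results.
\begin{enumerate}
\item A Wald interval has a finite-sample coverage guarantee under a product-rate condition, with no dependence on positivity or on $T$ (Theorem \ref{thm:cover}).
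\item The estimator is efficient whenever the true weights are square integrable (Theorem \ref{thm:eff}).
\item The interval has oracle length, up to a constant, for each individual propensity score (Theorem \ref{thm:length}).
\item For $T=1$, the last two results do not require knowing how accurate the propensity fit is. For $T=2$, no method adapts in this way (Theorem \ref{thm:imposs}).
\end{enumerate}

The explanation is that the substitution variance controls the \emph{bias}. When it is at least comparable to the realized variance of the weights, the second-order remainder is bounded by the substitution standard deviation times a product of errors. The truncation bias obeys a similar bound. Weak overlap therefore inflates the bias and the reported standard error by the same factor, which cancels in the $t$-statistic. The targeting step enforces the required comparison.

Several ingredients have precedents. Horizon-free, variance-dependent bounds in Hellinger distance appear in imitation learning \cite{fbm}. Adding the realized and predictable quadratic variations is a device from martingale inequalities \cite{bt}. For $T=1$, our score equation is among the balancing equations solved by isotonic calibration \cite{iso}, whose theory assumes strict positivity. Our lower bounds use the two-point argument of Low \cite{low} and a mixture in the style of Robins and Ritov \cite{rr}, with the nuisance fits treated as given, as in \cite{bkw}.

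\subsection{Organization of the paper}
Section \ref{sec:target} defines the estimand and its variance. Section \ref{sec:est} presents the estimator and the three positive results. Section \ref{sec:limits} gives examples in which the usual intervals fail, together with the impossibility result. Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Definition of data and statistical estimand}\label{sec:target}

\subsection{Data and Notation}
We observe independent copies of $O=(L_1,A_1,\dots,L_T,A_T,Y)$, with binary treatments $A_k$ and a binary outcome $Y$. Write $\bar L_k=(L_1,\dots,L_k)$ and $L_{T+1}=Y$. The setting of \cite{ji} is $T=1$ and $L_1=W$. An element $P$ of the model $\mathcal M$ specifies the conditional distribution of each variable at every value of its past, as a structural causal model does. These distributions are unrestricted.

Fix $a\in\{0,1\}$. We omit the index $a$ when only one arm is involved. Define
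\[
I_k=\I(A_1=\dots=A_k=a),\qquad g_k=P(A_k=a\mid \bar L_k,\,I_{k-1}=1),\qquad G_k=\prod_{j\le k}g_j,
\]
with $I_0=G_0=1$. The functions $g_k$ may vanish. Let $P^a$ be the law of $\bar L_{T+1}$ when every treatment is set to $a$, and let $\E^a$ be its expectation. For $f\ge0$ and $0\le k\le T$,
\begin{equation}\label{eq:change}
\E[I_kf(\bar L_{k+1})]=\E^a[G_kf(\bar L_{k+1})].
\end{equation}
Put $Q_k=\E^a[Y\mid\bar L_k]$ and $v_k=Q_k(1-Q_k)$, so that $Q_{T+1}=Y$ and $v_{T+1}=0$.

\subsection{Target Parameter}
Let $\psi_a=\E^aY$. We study the contrasts $\Psi_c=c_1\psi_1+c_0\psi_0$, for $c=(c_1,c_0)\ne0$. Inference for the CRR $\psi_1/\psi_0$ will follow by test inversion.

The true weights are $w_k^\circ=I_k/G_k$. When $\E^a[1/G_T]<\infty$ in both arms, the EIF of $\Psi_c$ is \cite{br,tran}
\[
D_c^*=\sum_ac_a(\phi_a^\circ-\psi_a),\qquad \phi^\circ=Q_1+\sum_{k=1}^Tw_k^\circ(Q_{k+1}-Q_k).
\]
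Its variance, derived in Appendix \ref{app:var}, is
\begin{equation}\label{eq:Sigma}
\Sigma_c^2=\Var\Big(\sum_ac_aQ_1^a\Big)+\sum_ac_a^2\,\E\Big[v_1+\sum_{k=1}^Tw_{k-1}^\circ\Big(\frac1{G_k}-\frac1{G_{k-1}}\Big)v_k\Big].
\end{equation}
For $T=1$ and $c=(1/\psi_1,-1/\psi_0)$, this is the target parameter of \cite{ji}. We assume $\E^a[1/G_T]<\infty$ only in Theorem \ref{thm:eff}.

\section{Estimation}\label{sec:est}

We use three independent samples. A training sample gives fits $\hat g_k(\bar L_k)$ and $\hat Q_k(\bar L_k)$ in $[0,1]$ for each arm, by any method. A targeting sample of size $m$ has empirical distribution $P_m$. An estimation sample of size $n$ has empirical distribution $P_n$ and empirical variance $\Var_n$. Finite-sample statements are conditional on the training sample. There are two tuning parameters, $\eps\in(0,1/4]$ and $\kappa\in(0,1)$.

\subsection{Review of existing estimators}
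Let $\hat G_k=\prod_{j\le k}\hat g_j$ and $\hat Q_{T+1}=Y$. For a truncation level $t\in(0,1]$, which may differ between arms, define
\[
h_k=\frac1{\max(\hat G_k,t)},\qquad w_k=I_kh_k,\qquad \phi=\hat Q_1+\sum_{k=1}^Tw_k(\hat Q_{k+1}-\hat Q_k).
\]
Thus $h_0=w_0=1$. The augmented inverse probability weighted estimator is $\hat\Psi_c=\sum_ac_aP_n\phi_a$. The influence function-based variance estimator is
\[
\hat\Sigma_c^{2,IC}=\Var_n\Big(\sum_ac_a\phi_a\Big).
\]
Substitution in \eqref{eq:Sigma}, with $\hat v_k=\max\{\hat Q_k(1-\hat Q_k),\eps\}$, gives
\[
\hat\Sigma_c^{2,SS}=\Var_n\Big(\sum_ac_a\hat Q_1^a\Big)+\sum_ac_a^2\,P_n\Big[\hat v_1+\sum_{k=1}^Tw_{k-1}(h_k-h_{k-1})\hat v_k\Big].
\]
For $T=1$, this is the substitution estimator of \cite{ji}, apart from the floor $\eps$. For $T>1$, it differs from the estimator of \cite{tran} in requiring no additional regressions.

\subsection{Variance-targeted estimator}

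\subsubsection{Initial estimates}
Let $H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$ and $\Delta_k=\hat Q_k-Q_k$. We measure the fits by
\begin{gather*}
\delta_g^2=\max_a\sum_{k=1}^T\E[I_{k-1}H^2(g_k,\hat g_k)],\qquad
\delta_Q=\max_{a,k}\|\Delta_k\|_{L^\infty(P^a)},\\
\rho^2=\max_a\sum_{k=1}^T\E[I_{k-1}H^2(g_k,\hat g_k)\Delta_k^2].
\end{gather*}
Clearly $\rho\le\delta_g\delta_Q$. None of these errors involves an inverse probability. Squared Hellinger distance is at most Kullback--Leibler divergence, so $\delta_g^2$ is at most the excess log-likelihood risk of the fitted treatment mechanism.

\subsubsection{Second-order remainder}
The targeting step uses three summaries of the weights: $w_T^2$,
\[
s=1+\sum_{k=1}^Tw_{k-1}(h_k-h_{k-1}),\qquad\text{and}\qquad M=\max_{0\le k\le T}w_k^2.
\]
Here $P_ms$ is the substitution estimate of the second moment of the weights, and $P_mw_T^2$ is the empirical estimate. The extent of truncation is measured by
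\[
U=\sum_{k=1}^T\I(\hat G_k<t)\,|w_k-w_{k-1}|.
\]
Write $S=\E s$, $J=\E w_T^2$ and $B=S+\E M$, with $t$ held fixed in the expectations.

\begin{lemma}\label{lem:rem}
For every $P$, $T$ and $t$, and all fits,
\[
|\E\phi-\psi_a|\le\rho\sqrt{3B}+\delta_Q\,\E U,\qquad \E U\le2tB.
\]
\end{lemma}

The bias is therefore at most $\sqrt B\,(\sqrt3\rho+2\delta_Q\,t\sqrt B)$. This suggests three requirements on $t$. The substitution variance must be of order $B$. The quantity $t\sqrt B$ must be small enough to control the bias. It must also be large compared with $n^{-1/2}$, to give a normal approximation.

\subsubsection{Targeting step}
\noindent\textbf{Variance-targeted algorithm in words}
\begin{enumerate}
\item Obtain $\hat g_k$ and $\hat Q_k$ from the training sample.
\item In each arm, let $\hat t$ be the smallest $t\in\{1,\frac12,\frac14,\dots\}\cap[\kappa,1]$ such that
\begin{equation}\label{eq:stop}
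P_m(w_T^2-s)\le\eps P_ms,\qquad P_mM\le3P_ms,\qquad t^2P_ms\ge\kappa.
\end{equation}
These inequalities hold at $t=1$, so $\hat t$ exists.
\item With these truncation levels, compute $\hat\Psi_c$ and $\hat\Sigma_c^2=\max(\hat\Sigma_c^{2,IC},\hat\Sigma_c^{2,SS})$ on the estimation sample.
\item Report $\mathcal C_n(c)=\hat\Psi_c\pm z\hat\Sigma_c/\sqrt n$, where $z=\Phi^{-1}(1-\alpha/2)$ and $0<\alpha<1/2$.
\end{enumerate}

For $T=1$, the second inequality follows from the first. Moreover, with $g_t=\max(\hat g_1,t)$,
\[
w_1^2-s=\frac{I_1-g_t}{g_t^2}.
\]
Up to sign and the factor $v_1/\psi_a^2$, this is the contribution of arm $a$ to the treatment component of the EIF of the variance in \cite[Theorem 1]{ji}. Step 2 targets that score from one side along the truncation path. The updated propensity score is then used for the effect as well as for the variance.

\subsubsection{Coverage}
Put $\pi_m=12\log_2(2/\kappa)\exp(-m\eps^2\kappa/1200)$. Throughout, $C$ denotes an absolute constant and $C_\alpha$ a constant depending only on $\alpha$.

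\begin{theorem}\label{thm:cover}
For every $T\ge1$, every $P\in\mathcal M$, all fits and every $c\neq0$, the following hold.
\begin{enumerate}
\item[(i)] The Wald interval satisfies
\[
P\{\Psi_c\notin\mathcal C_n(c)\}\le\alpha+\pi_m+C_\alpha\Big\{(\eps n\kappa)^{-1/4}+\sqrt{n/\eps}\;\delta_Q\big(\sqrt\kappa+\delta_g/\eps\big)\Big\}.
\]
\item[(ii)] Let $\mathcal C_n^+(c)$ be obtained by adding $2\sum_a|c_a|P_nU_a$ to the half-width. Then
\[
P\{\Psi_c\notin\mathcal C^+_n(c)\}\le\alpha+\pi_m+C_\alpha\Big\{(\eps n\kappa)^{-1/4}+\sqrt{n/\eps}\;\rho\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (ii) needs no supremum-norm accuracy, since $\rho$ is an average under the observed-data law. If $g$ is known, it places no condition on $\hat Q$. The two intervals coincide when no weight in the estimation sample is truncated.

\begin{corollary}\label{cor}
Take $m=n$, $\eps=1/4$ and $\kappa=(\log n)/n$. Consider any sequence of distributions and horizons $T_n$ along which
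\[
\delta_g\delta_Q=o_P(n^{-1/2}),\qquad \delta_Q=o_P\big((\log n)^{-1/2}\big).
\]
Then $\mathcal C_n(c)$ has asymptotic coverage at least $1-\alpha$. If $\psi_0>0$, so does the Fieller set $\{\theta\ge0:0\in\mathcal C_n(1,-\theta)\}$ for the CRR.
\end{corollary}

The corollary follows by bounded convergence over the training sample, taking $c=(1,-\psi_1/\psi_0)$ for the last claim.

To compare with \cite{dorn}, let $T=1$. Suppose that $\|\hat g_1-g_1\|_\infty\le r_g$ and that $P(g_1\le x)\lesssim x^{\gamma_0-1}$ in both arms. Integrating $H^2\lesssim\min\{r_g,\,r_g^2/\min(g_1,1-g_1)\}$ gives $\delta_g\lesssim r_g^{\gamma_0/2}$ for $1<\gamma_0<2$, and $\delta_g\lesssim r_g$ for $\gamma_0>2$. Dorn's two supremum-norm conditions, $\sqrt n\,\delta_Qr_g^{\gamma_0/2}\to0$ and $\sqrt n\,\delta_Qr_g\to0$, are thus special cases of one product condition that does not mention the tail. His coverage is asymptotically exact, whereas ours can be conservative.

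\subsubsection{Efficiency and length}

\begin{theorem}\label{thm:eff}
Fix $T$ and $P$ with $\E^a[1/G_T]<\infty$ in both arms. Suppose that:
\begin{enumerate}
\item Tuning: $\eps,\kappa,\pi_m\to0$ and $n\kappa\to\infty$.
\item Rates: $\delta_g=o_P(\eps)$ and $\delta_Q(\sqrt\kappa+\delta_g/\eps)=o_P(n^{-1/2})$.
\item Either $T=1$ or $\delta_g^2=o_P(\kappa)$.
\end{enumerate}
Then $\hat\Psi_c-\Psi_c=P_nD_c^*+o_P(n^{-1/2})$ and $\hat\Sigma_c^2\to_P\Sigma_c^2$.
\end{theorem}

If $v_T$ is bounded away from zero and $c_0c_1\ne0$, the moment condition says exactly that the efficiency bound is finite. No convergence of the estimated \emph{inverse} propensity score is assumed. The targeting step produces it. When $\psi_0,\psi_1>0$, the delta method gives the same conclusions for log(CRR).

For a concrete choice, suppose there are $N$ observations in all. Use $N/\log N$ for training and as many for targeting, so that $n/N\to1$, and take $\eps=1/\log N$. Suppose $\delta_g=O_P(N^{-b_g})$ and $\delta_Q=O_P(N^{-b_Q})$. For $T=1$, the single choice $\kappa=(\log N)^4/N$ works for all positive exponents with $b_g+b_Q>1/2$. For any $T$, the choice $\kappa=N^{-1/2}$ works when both exponents exceed $1/4$. In both cases the error terms of Theorem \ref{thm:cover} also vanish.

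To treat arbitrary overlap, let $\mathcal M(P,r)$ consist of the distributions that differ from $P$ only in the regression of $Y$ on its past, and by at most $r$ in supremum norm. Let $\mathcal L^*(P,r)$ be the infimum of the expected length under $P$ of intervals that use $3n$ observations and cover $\Psi_c$ with probability at least $1-\alpha$ throughout $\mathcal M(P,r)$. Such intervals may use the true treatment mechanism and covariate distributions.

\begin{theorem}\label{thm:length}
Suppose that $1/4\le Q_T\le3/4$ in both arms, that $n\kappa\ge1$, and that either $T=1$ or $\delta_g^2\le\kappa/120$. With probability at least $1-\pi_m$ over the targeting sample, for all $r>0$,
\[
\E\big[\,|\mathcal C_n(c)|\;\big|\;\text{targeting sample}\big]\le C_\alpha\max\Big(1,\frac1{r\sqrt{n\kappa}}\Big)\,\mathcal L^*(P,r).
\]
\end{theorem}

For fixed $\eps$, the truncation term in Theorem \ref{thm:cover}(i) tolerates outcome errors $o((n\kappa)^{-1/2})$. Theorem \ref{thm:length} shows that an oracle facing errors of size $(n\kappa)^{-1/2}$ gains at most a constant factor. For $T=1$, this holds however poor the fits are.

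\section{Comparison with other intervals}\label{sec:limits}

\subsection{Failure of the existing variance estimators}
Both examples have $T=1$ and $c=(1,0)$, and both satisfy the conditions of Corollary \ref{cor}.

\paragraph{The influence function-based interval can fail at every truncation level.}
Let $W\sim\mathrm{Bernoulli}(1/2)$, $g(0)=1/2$, $g(1)=n^{-2}$ and $Q\equiv1/2$. Take $\hat g=g$ and $\hat Q=1/2+n^{-1/3}W$. With probability tending to one, nobody with $W=1$ is treated. Uniformly in $t$, the estimation error is then $n^{-1/3}/2+O_P(n^{-1/2})$, while $\hat\Sigma^{2,IC}$ is bounded. Coverage tends to zero.

\paragraph{A consistent variance estimator can fail if the weights are not updated.}
Let $W$ be uniform, $g\equiv1/2$ and $\hat Q=Q\equiv1/2$. Let $\hat g=n^{-1/3}$ on a set of probability $n^{-1/2}$, and $\hat g=1/2$ elsewhere. Use any $t\le n^{-1/3}$, such as the default $5/(\sqrt n\log n)$ used in \cite{ji,xu}. Then $\hat\Sigma^{2,SS}\to_P1/2=\Sigma^2$. However, $\Var\phi\sim n^{1/6}/8$, and Lindeberg's condition holds because $|\phi-1/2|\le n^{1/3}$. Every Wald interval around this estimate that uses a consistent estimator of $\Sigma^2$ has coverage tending to zero.

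\subsection{The limit of adaptation for longitudinal treatments}
The restriction $\delta_g^2\lesssim\kappa$ in Theorem \ref{thm:length} is sharp for $T=2$, for any method.

\begin{theorem}\label{thm:imposs}
Let $T=2$ and $c=(1,0)$. Let $\kappa_N,\gamma_N>0$ satisfy $N\kappa_N\ge1$, $\gamma_N^2\le\sqrt{\kappa_N}$ and $\gamma_N^2/\kappa_N\to\infty$. There are fits with the following property. Suppose that intervals $\mathcal C_N$, based on these fits and $N$ observations, have asymptotic coverage at least $1-\alpha$ along all sequences with $\delta_g=0$ and $\delta_Q=o((N\kappa_N)^{-1/2})$. Then $\sqrt N\,\E|\mathcal C_N|\to\infty$ along a sequence of distributions with
\[
Q_k\equiv1/2,\qquad\delta_Q=0,\qquad\delta_g^2\le3\gamma_N^2,\qquad\E^1[1/G_2]\le5.
\]
\end{theorem}

At these distributions, an oracle who knows $g$ attains length $O(N^{-1/2})$ by inverse weighting and Chebyshev's inequality.

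\section{Discussion}\label{sec:disc}

The substitution variance was introduced to account for observations that could have occurred but did not. Lemma \ref{lem:rem} shows that it also accounts for the bias that their absence causes. Once the weights are updated to satisfy \eqref{eq:stop}, positivity affects the length of the interval but no longer appears in its coverage bound.

Weak overlap can still make the nuisance functions harder to learn \cite{dorn}. In particular, a small $\delta_Q$ requires extrapolation to histories where treatment is rare. Some assumption of this kind is needed for a shrinking interval where $g=0$, because the effect is otherwise unidentified. Theorem \ref{thm:cover}(ii) replaces extrapolation on the truncated histories by an observable increase in width.

Our results concern the augmented weighting estimator with sample splitting. They do not establish coverage for the algorithm of \cite{ji} as it stands, or for a TMLE with a logistic outcome fluctuation. The constants are not optimized, and we have not studied the choice of $\eps$ and $\kappa$ in small samples.

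\appendix

\section{Derivation of the variance of the EIF}\label{app:var}

The terms $w_k^\circ(Q_{k+1}-Q_k)$ are martingale differences. They are orthogonal to functions of $L_1$, and terms from different arms have product zero. Since $Y$ is binary, $\E^a[(Q_{k+1}-Q_k)^2\mid\bar L_k]=\E^a[v_k-v_{k+1}\mid\bar L_k]$. By \eqref{eq:change} and summation by parts,
\[
\E(\phi^\circ-Q_1)^2=\sum_{k=1}^T\E^a\Big[\frac{v_k-v_{k+1}}{G_k}\Big]=\E^a\Big[v_1+\sum_{k=1}^T\Big(\frac1{G_k}-\frac1{G_{k-1}}\Big)v_k\Big].
\]
Another application of \eqref{eq:change} gives \eqref{eq:Sigma}.

\section{Lemma \ref{lem:rem} and the second-order remainder}

Fix an arm and a level $t$, and put $u=1/t$.

\subsection{Pathwise bounds}
The sequence $h_k$ is nondecreasing in $[1,u]$. The weight $w_k$ equals $h_k$ until the subject leaves the regime, and is zero afterwards. Hence
\begin{equation}\label{eq:path}
1\le s\le u^2,\qquad w_T^2\le M\le u^2,\qquad\sum_k(w_k-w_{k-1})^2\le2M.
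\end{equation}
Summation by parts gives
\begin{equation}\label{eq:parts}
\phi=w_TY+\sum_k(w_{k-1}-w_k)\hat Q_k.
\end{equation}
The coefficients in \eqref{eq:parts} sum to one, and their absolute values sum to $2\sqrt M-1$. Therefore
\begin{equation}\label{eq:bounded}
|\phi-1/2|\le\sqrt M\le u.
\end{equation}
From $w_kh_k=w_k^2$ and $M=1+\sum_kI_k(h_k^2-h_{k-1}^2)\le1+2\sum_kw_k(h_k-h_{k-1})$, we obtain
\begin{equation}\label{eq:scores}
w_T^2-s=\sum_k(w_k-w_{k-1})h_k,\qquad M-2s\le2\sum_k(w_k-w_{k-1})(h_k-h_{k-1}).
\end{equation}

Let $\nu$ be the first $k$ with $\hat G_k<t$, so that $h_k=u$ for $k\ge\nu$. If there is no such $k$, or if $I_{\nu-1}=0$, then $U=0$. If $I_\nu=1$, then $U\le2u=2tM$. In the remaining case,
\[
U=h_{\nu-1}=t\{h_{\nu-1}(u-h_{\nu-1})+h_{\nu-1}^2\}\le t(s+M).
\]
In all cases,
\begin{equation}\label{eq:U}
U\le2u,\qquad U\le2t(s+M).
\end{equation}

Finally, $s$ and $M$ are nondecreasing in $u$. For $M$ this is clear. For $s$, note that when $1\le p\le q\le\infty$, the function $\min(p,u)\{\min(q,u)-\min(p,u)\}$ is zero for $u\le p$ and equals $p\{\min(q,u)-p\}$ for $u>p$. Thus $B$ is nonincreasing in $t$.

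\subsection{The drift of the weights}
Define
\[
b_k=\E[w_k-w_{k-1}\mid\bar L_k,A_1,\dots,A_{k-1}]=I_{k-1}(g_kh_k-h_{k-1}),\qquad g_k^*=h_{k-1}/h_k.
\]
Then $\hat g_k\le g_k^*\le1$, and $g_k^*=\hat g_k$ when $\hat G_k\ge t$. We claim that for any bounded functions $f_k(\bar L_k)$,
\begin{equation}\label{eq:key}
\sum_k\E|b_kf_k|\le\sqrt{3B}\,\Big(\sum_k\E[I_{k-1}H^2(g_k,g_k^*)f_k^2]\Big)^{1/2}.
\end{equation}

Fix a history with $I_{k-1}=1$. Let $p$ and $p^*$ be the Bernoulli laws with means $g_k$ and $g_k^*$, and let $F(x)=xh_k-h_{k-1}$. This function has mean zero under $p^*$. Factoring $p-p^*$ as $(\sqrt p-\sqrt{p^*})(\sqrt p+\sqrt{p^*})$ and using Cauchy--Schwarz gives
\[
|b_k|=\Big|\sum_{x=0}^1F(x)\{p(x)-p^*(x)\}\Big|\le H(g_k,g_k^*)\big(\|F\|_{L^2(p)}+\|F\|_{L^2(p^*)}\big).
\]
Here $\|F\|^2_{L^2(p)}$ is the conditional mean of $(w_k-w_{k-1})^2$, and $\|F\|_{L^2(p^*)}^2=h_{k-1}(h_k-h_{k-1})$. Multiply these two quantities by $I_{k-1}$, sum over $k$ and take expectations. The results are at most $2\E M$, by \eqref{eq:path}, and at most $S$, respectively. A second use of Cauchy--Schwarz, together with $\sqrt{2\E M}+\sqrt S\le\sqrt{3B}$, proves \eqref{eq:key}.

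\begin{proof}[Proof of Lemma \ref{lem:rem}]
If $\hat Q$ is replaced by $Q$, then $\phi$ has mean $\psi_a$. Thus \eqref{eq:parts} gives
\[
\E\phi-\psi_a=\sum_k\E[(w_{k-1}-w_k)\Delta_k].
\]
The part on $\{\hat G_k\ge t\}$ is at most $\rho\sqrt{3B}$ in absolute value, by \eqref{eq:key} with $f_k=\Delta_k\I(\hat G_k\ge t)$. The rest is at most $\delta_Q\E U$ in absolute value. The bound on $\E U$ follows from \eqref{eq:U}.
\end{proof}

We record some further consequences. Let $R=\sum_k\E(b_k)_+$. Where $b_k>0$, we have $\hat g_k\le g_k^*<g_k$ and hence $H(g_k,g_k^*)\le H(g_k,\hat g_k)$. Taking $f_k=\I(g_k>g_k^*)$ in \eqref{eq:key}, and taking expectations in \eqref{eq:scores}, gives
\begin{equation}\label{eq:R}
R\le\delta_g\sqrt{3B},\qquad J\le S+uR,\qquad\E M\le2S+2uR.
\end{equation}
Let $q_k=G_kh_k$. By \eqref{eq:change}, $R=\sum_k\E^a(q_k-q_{k-1})_+\ge\E^a\max_k(q_k-1)_+$. Also $S=1+\sum_k\E^a[q_{k-1}(h_k-h_{k-1})]$. It follows that
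\begin{equation}\label{eq:cf}
S\le\E^ah_T+uR,\qquad\E^a[q_jh_k]\le\E^ah_k+uR\quad(0\le j,k\le T).
\end{equation}
For $T=1$, we have $S=\E^ah_1$ exactly.

\section{Analysis of the targeting step}

\begin{lemma}\label{lem:target}
There is an event $\mathcal E$, determined by the targeting sample and of probability at least $1-\pi_m$, on which the following hold at $t=\hat t$ in both arms:
\[
t^2S\ge\kappa/2,\qquad J\le(1+2\eps)S,\qquad B\le5S,\qquad t^2B\le3200\,(\kappa+\delta_g^2/\eps^2).
\]
\end{lemma}

\begin{proof}
Let $\eta=\eps/20$. Write $(x_1,x_2,x_3)=t^2(S,J,\E M)$, and let $\hat x_i$ be the corresponding $P_m$-averages. By \eqref{eq:path}, these are averages of variables in $[0,1]$, whose variances are at most their means. Bernstein's inequality gives
\[
P\{|\hat x_i-x_i|>\eta(x_i+\kappa)\}\le2\exp(-m\eta^2\kappa/3).
\]
Let $\mathcal E$ be the event that $|\hat x_i-x_i|\le\eta(x_i+\kappa)$ for all $i$, both arms and all grid points. There are at most $\log_2(2/\kappa)$ grid points, so $P(\mathcal E^c)\le\pi_m$. We work on $\mathcal E$.

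At $\hat t$, the inequality $\hat x_1\ge\kappa$ gives $x_1\ge\kappa/2$, and hence $\hat x_1\le(1+3\eta)x_1$. The other two stopping inequalities then give
\[
(1-\eta)x_2\le\{(1+\eps)(1+3\eta)+2\eta\}x_1,\qquad(1-\eta)x_3\le(3+11\eta)x_1.
\]
Thus $x_2\le(1+2\eps)x_1$ and $x_3\le4x_1$. This proves the first three claims.

For the last claim, put $\beta(t)=t^2B=x_1+x_3$ and $\beta_0=800(\kappa+\delta_g^2/\eps^2)$. Consider any grid point with $\beta\ge\beta_0$. By \eqref{eq:R}, $tR\le\delta_g\sqrt{3\beta}\le\eps\beta/16$ and $\beta\le3x_1+2tR$. Hence $\beta\le4x_1$, and
\[
tR\le\eps x_1/4,\qquad\kappa\le x_1/200,\qquad x_2\le(1+\eps/4)x_1,\qquad x_3\le17x_1/8.
\]
It follows that $\hat x_1\ge(1-2\eta)x_1\ge\kappa$, that $\hat x_2\le(1+\eps/4+2\eta)x_1\le(1+\eps)\hat x_1$, and that $\hat x_3\le2.2x_1\le3\hat x_1$. So this grid point satisfies \eqref{eq:stop}. Moreover, \eqref{eq:cf} gives $x_1\le t+tR$. Hence $t\ge x_1/2\ge2\kappa$, and $t/2$ is also a grid point.

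Now suppose $\beta(\hat t)\ge4\beta_0$. Then $\hat t/2$ is a grid point. Since $B$ is nonincreasing in $t$, we have $\beta(\hat t/2)\ge\beta(\hat t)/4\ge\beta_0$. Thus $\hat t/2$ satisfies \eqref{eq:stop}, which contradicts the minimality of $\hat t$.
\end{proof}

On $\mathcal E$, Lemma \ref{lem:target} and \eqref{eq:R} give, at $t=\hat t$,
\begin{equation}\label{eq:uR}
u^2\le2S/\kappa,\qquad uR\le S\,\delta_g\sqrt{30/\kappa}.
\end{equation}
Put $X=\sum_ac_a\phi_a$ and $\Gamma^2=\sum_ac_a^2S_a$. Lemmas \ref{lem:rem} and \ref{lem:target} also give
\begin{equation}\label{eq:bias}
|\E X-\Psi_c|\le C\Gamma\rho+\delta_Q\sum_a|c_a|\E U_a\le C\Gamma\delta_Q\big(\sqrt\kappa+\delta_g/\eps\big).
\end{equation}
In the next three appendices, we condition on a targeting sample in $\mathcal E$.

\section{Theorem \ref{thm:cover}}

Let $\sigma^2=\Var X$, $\sigma_*^2=\max(\sigma^2,\eps\Gamma^2)$ and $\omega=(\eps n\kappa)^{-1/4}$. We may assume $\omega\le1/2$, since otherwise the bounds are trivial for $C_\alpha\ge2$. By \eqref{eq:bounded} and \eqref{eq:uR},
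\begin{equation}\label{eq:lind}
|X-\E X|\le2\sum_a|c_a|u_a\le4\Gamma/\sqrt\kappa\le4\omega^2\sqrt n\,\sigma_*.
\end{equation}

\paragraph{The reported variance.}
We have $\hat\Sigma_c^{2,IC}=P_n(X-\E X)^2-(P_nX-\E X)^2$. By \eqref{eq:lind}, the first term has mean $\sigma^2$ and variance at most $16\omega^4\sigma_*^4$. The second has mean $\sigma^2/n\le\omega^4\sigma_*^2$. By the inequalities of Chebyshev and Markov, $\hat\Sigma_c^{2,IC}\ge\sigma^2-\omega\sigma_*^2$ with probability at least $1-C\omega$.

Next, $\hat\Sigma_c^{2,SS}\ge\eps P_n\sum_ac_a^2s_a$. The variable $\sum_ac_a^2s_a$ has mean $\Gamma^2$ and lies in $[0,2\Gamma^2/\kappa]$. Its average therefore has variance at most $2\omega^4\Gamma^4$, and is at least $(1-\omega)\Gamma^2$ with probability at least $1-2\omega^2$. Together,
\begin{equation}\label{eq:varlow}
P\{\hat\Sigma_c\ge(1-\omega)\sigma_*\}\ge1-C\omega.
\end{equation}

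\paragraph{Normal approximation.}
Let $Z=\sqrt n(P_nX-\E X)/\sigma_*$. For all $x\ge z/4$,
\begin{equation}\label{eq:tail}
P(|Z|>x)\le2\Phi(-x)+C_\alpha\omega.
\end{equation}
If $\sigma\le\omega\sigma_*$, this follows from Chebyshev's inequality. Otherwise, the Berry--Esseen theorem and \eqref{eq:lind} show that $Z\sigma_*/\sigma$ is within
\[
\frac{C\,\E|X-\E X|^3}{\sigma^3\sqrt n}\le\frac{4C\omega^2\sigma_*}{\sigma}\le4C\omega
\]
of the standard normal law in Kolmogorov distance. Since $\sigma\le\sigma_*$, \eqref{eq:tail} follows.

\paragraph{Part (i).}
Let $d=\sqrt n|\E X-\Psi_c|/\sigma_*$. On the event in \eqref{eq:varlow}, noncoverage implies $|Z|>z(1-\omega)-d$. If $d\le z/4$, then \eqref{eq:tail} and the Lipschitz continuity of $\Phi$ bound the noncoverage probability by $\alpha+C_\alpha(\omega+d)$. If $d>z/4$, the same bound is trivial after enlarging $C_\alpha$. By \eqref{eq:bias} and $\sigma_*\ge\sqrt\eps\,\Gamma$,
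\[
d\le C\sqrt{n/\eps}\;\delta_Q(\sqrt\kappa+\delta_g/\eps).
\]
Adding $P(\mathcal E^c)\le\pi_m$ proves (i).

\paragraph{Part (ii).}
By \eqref{eq:U}, $\Var U\le2u\E U$. In each arm, with probability at least $1-\omega$,
\[
P_nU\ge\E U-\sqrt{\frac{2u\E U}{n\omega}}\ge\frac{\E U}2-\frac u{n\omega}.
\]
On these two events, the first inequality of \eqref{eq:bias}, the bound $\delta_Q\le1$ and \eqref{eq:lind} give
\[
|\E X-\Psi_c|\le2\sum_a|c_a|P_nU_a+C\Gamma\rho+4\omega\sigma_*/\sqrt n.
\]
The first term is the added half-width. The argument for (i) now applies with $d=C\sqrt{n/\eps}\,\rho+4\omega$. \qed

\section{Theorem \ref{thm:eff}}

By conditioning on the first two samples and passing to subsequences, it suffices to treat deterministic fits and truncation levels that satisfy the conclusions of Lemma \ref{lem:target}, with every $o_P$ in the assumptions replaced by $o$. Note that $\delta_Q\to0$, because $n\kappa\to\infty$.

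\paragraph{Convergence of the weights.}
Lemma \ref{lem:target} and $B\ge1$ give $\hat t\to0$. Also $\E^a[G_{k-1}H^2(g_k,\hat g_k)]\le\delta_g^2\to0$, and $G_T>0$ almost surely under $P^a$. Hence $h_k\to1/G_k$ in $P^a$-probability. Put
\[
\mu_k=\E^ah_k,\qquad J_k=\E^a[G_kh_k^2],\qquad V_k=\E^a[1/G_k].
\]
We have
\begin{equation}\label{eq:balance}
S\le(1+o(1))\mu_T,\qquad J_k\le\mu_k+o(\mu_T).
\end{equation}
For $T=1$, this follows from $S=\mu_1$ and $J\le(1+2\eps)S$. For $T>1$, it follows from \eqref{eq:cf}, since $uR=o(S)$ by \eqref{eq:uR}.

Cauchy--Schwarz gives $\mu_k^2\le J_kV_k$. With \eqref{eq:balance}, the case $k=T$ shows that $\mu_T$ and $S$ are bounded. Since $\mu_k\ge1$, the general case then gives $\mu_k\le V_k+o(1)$. Fatou's lemma gives $\liminf\mu_k\ge V_k$. Thus $\mu_k\to V_k$, and
\[
\E(w_k-w_k^\circ)^2=J_k-2\mu_k+V_k\le V_k-\mu_k+o(1)\to0.
\]

\paragraph{Asymptotic linearity.}
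It follows that $\phi\to\phi^\circ$ in $L^2(P)$, so $(P_n-P)(\phi-\phi^\circ)=o_P(n^{-1/2})$. Since $\Gamma$ is bounded, \eqref{eq:bias} shows that the bias is $o(n^{-1/2})$. This proves the expansion. The $L^2$ convergence and the law of large numbers also give $\hat\Sigma_c^{2,IC}\to_P\Sigma_c^2$.

\paragraph{The substitution variance.}
The nonnegative variable $w_{k-1}h_k$ converges in $P$-probability to $w_{k-1}^\circ/G_k$, whose mean is $V_k$. Its own mean is $\E^a[q_{k-1}h_k]$. This equals $\mu_1$ if $k=1$, and is at most $\mu_k+o(1)$ if $k>1$, by \eqref{eq:cf}. The lemmas of Fatou and Scheff\'e give convergence in $L^1(P)$. In addition, $w_{k-1}h_{k-1}=w_{k-1}^2$ converges in $L^1(P)$, and $\hat v_k\to v_k$ uniformly. Each summand of $\hat\Sigma_c^{2,SS}$ therefore converges in $L^1(P)$ to its counterpart in \eqref{eq:Sigma}. Markov's inequality and the law of large numbers give $\hat\Sigma_c^{2,SS}\to_P\Sigma_c^2$. \qed

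\section{Theorem \ref{thm:length}}

By \eqref{eq:bounded} and $\E M\le4S$, we have $\Var X\le8\Gamma^2$. Since $\hat v_k\le1/4$ and $S\ge1$, we have $\E\hat\Sigma_c^{2,SS}\le\Gamma^2$. The expected length of $\mathcal C_n(c)$ is thus at most $6z\Gamma/\sqrt n$.

For the lower bound on $\mathcal L^*$, the targeted weights supply the alternative. Fix an arm. We have $\E^ah_T\ge S/2$. For $T=1$ this is immediate, and otherwise it follows from \eqref{eq:cf}, \eqref{eq:uR} and $\delta_g^2\le\kappa/120$. Set
\[
\theta=(1-2\alpha)/7,\qquad\lambda=\min(1,r\sqrt{n\kappa}),\qquad f=\theta\lambda h_T/\sqrt{nS}.
\]
By \eqref{eq:uR}, $0\le f\le\sqrt2\,\theta\lambda/\sqrt{n\kappa}\le\min(r,1/4)$. Replacing $Q_T$ by $Q_T+f$ in this arm therefore defines $P'\in\mathcal M(P,r)$. The contrast moves by
\[
|c_a|\,\E^af\ge\tfrac12\theta\lambda|c_a|\sqrt{S/n}.
\]
Bounding Kullback--Leibler divergence by $\chi^2$ divergence for each observation, the divergence between the laws of $3n$ observations is at most
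\[
3n\,\E^a[G_Tf^2/v_T]\le16\theta^2J/S\le24\theta^2.
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{12}\,\theta\le(1-2\alpha)/2$. Any interval valid on $\mathcal M(P,r)$ thus contains both values of the contrast with $P$-probability at least $(1-2\alpha)/2$. Hence
\[
\mathcal L^*(P,r)\ge\tfrac14(1-2\alpha)\,\theta\lambda|c_a|\sqrt{S_a/n}.
\]
Choosing an arm with $c_a^2S_a\ge\Gamma^2/2$ completes the proof. \qed

\section{Theorem \ref{thm:imposs}}

Drop the index $N$ and put $\Lambda=\gamma/\sqrt\kappa$. Then $\Lambda\to\infty$ and $\Lambda\gamma\le1$. We take $N$ large and describe the arm $a=1$.

All distributions below share the following features. The covariate $L_1$ is uniform on $[0,1]$, and $L_2$ is binary. We have $g_2=1$ if $L_2=0$, and $g_2=\Lambda^{-2}$ if $L_2=1$. When $L_1>\gamma$, we have $g_1=1/2$ and $L_2=0$. When $A_1=0$, we have $L_2=A_2=0$. Unless stated otherwise, $Y$ is an independent $\mathrm{Bernoulli}(1/2)$ variable.

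\paragraph{Two distributions that force a long interval.}
Under $P'$, on $\{L_1\le\gamma\}$, let $g_1=\gamma$ and let $L_2\sim\mathrm{Bernoulli}(1/2)$ given $A_1=1$. Take the fits to be the true nuisance functions of $P'$.

Let $P''$ differ from $P'$ only in that $Q_2=1/2+\vartheta$ when $L_2=1$, where $\vartheta=(\Lambda N\kappa)^{-1/2}$. Both distributions have $\delta_g=0$ and $\delta_Q\le\vartheta=o((N\kappa)^{-1/2})$. Their values of $\psi_1$ differ by
\[
\ell=\gamma\vartheta/2=\tfrac12\sqrt{\Lambda/N}.
\]
The event $\{A_1=L_2=A_2=1\}$ has probability $\gamma^2/(2\Lambda^2)=\kappa/2$. The Kullback--Leibler divergence for $N$ observations is therefore at most $2N\kappa\vartheta^2=2/\Lambda\to0$. Coverage under both distributions implies
\begin{equation}\label{eq:long}
P'(|\mathcal C_N|\ge\ell)\ge1-2\alpha-o(1).
\end{equation}

\paragraph{Indistinguishable distributions with a bounded efficiency bound.}
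Divide $[0,\gamma]$ into $K$ equal cells. Mark each cell independently with probability $1/(2\Lambda)$, and let $\xi$ denote the marking. Define $P_\xi$ as follows.
\begin{itemize}
\item In a marked cell, $g_1=\Lambda\gamma$, and $L_2=1$ after $A_1=1$.
\item In an unmarked cell, $g_1=\gamma/(2-1/\Lambda)\in[\gamma/2,\gamma]$, and $L_2=0$.
\end{itemize}
In each cell, the events $\{A_1=1,L_2=1\}$ and $\{A_1=1,L_2=0\}$ both have conditional probability $\gamma/2$ after averaging over $\xi$, as they do under $P'$. Given values of $L_1$ no two of which share a cell, the mixture of the laws $P_\xi^N$ therefore agrees with $(P')^N$. Their total variation distance is at most $N^2/K$.

Every $P_\xi$ has $Q_k\equiv1/2$ and $\delta_Q=0$. Suppose that the marked fraction of cells is at most $1/\Lambda$. Using $H^2(p,q)\le2|p-q|$, we then have
\[
\E^1[1/G_2]\le2+\gamma\Big(\frac2\gamma+\frac1\Lambda\cdot\frac{\Lambda^2}{\Lambda\gamma}\Big)=5,\qquad
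\delta_g^2\le\gamma\Big(\frac{2\Lambda\gamma}\Lambda+\gamma\Big)=3\gamma^2.
\]
Choose $K$ so large that $N^2/K\to0$ and this condition on $\xi$ holds with probability tending to one. By \eqref{eq:long}, some $\xi$ satisfying the condition has $P_\xi(|\mathcal C_N|\ge\ell)\ge1-2\alpha-o(1)$. Along these distributions,
\[
\sqrt N\,\E|\mathcal C_N|\ge\tfrac12\{1-2\alpha-o(1)\}\sqrt\Lambda\to\infty,
\]
which proves the theorem. \qed

\end{document}
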